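# Approximating the Covering Steiner Problem within a Constant, in Time Fixed-Parameter in the Number of Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a common generalization of the partial set cover, $k$-MST and group Steiner tree problems. The input is a graph with nonnegative weights, a hypergraph on the same vertices, and $r$ nonnegative integer length functions on the edges of the hypergraph. The task is to find a tree of minimum weight that covers a prescribed length under each of the $r$ functions. We give a deterministic $O(\Delta_E)$-approximation algorithm, where $\Delta_E\ge 1$ is the largest edge cardinality. No covering bound is violated. The running time is $2^{O(r^3\log 2r)}(\log 4N)^{r^2}$ times a polynomial, where $N$ is the largest bound. When $N$ is polynomially bounded, this is fixed-parameter tractable in $r$.

The covering Steiner problem is a special case with $\Delta_E=1$. For it we obtain an absolute, though large, constant ratio in time $f(r)\cdot|V|^{O(1)}$, where $r$ is the number of groups. All earlier ratios known to us for general graphs grow with $r$ or with $|V|$.

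The proof has two parts. The first applies to any covering problem that is closed under union. It combines an algorithm that loses a factor in the *covered* length with one that loses a factor in the *uncovered* length, and produces a solution that meets all the bounds. The second part supplies these two algorithms for trees.

**Keywords:** Approximation Algorithm, Partial Covering, Covering Steiner Tree, Group Steiner Tree, $k$-MST, Parameterized Approximation.

# 1 Introduction

## 1.1 Definitions and Notations

An instance consists of a connected graph $G$ on a vertex set $V$, a root $s\in V$, and a hypergraph $H=(V,E)$. We call the edges of $G$ *links*, and keep the word *edge* for $H$. Each link has a nonnegative rational weight $\omega$. For $i=1,\dots,r$ there is a length function $\ell_i:E\to\mathbb Z_{\ge0}$ and a positive integer bound $\widehat\ell_i$. Functions extend to sets by summation, and logarithms are to base 2. We write:

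- $E(v)$ for the set of edges that contain $v$;
- $E(T)$ for the set of edges that meet the vertex set $V(T)$ of a subgraph $T$;
- $\Delta_E=\max_{e\in E}|e|$ and $N=\max_i\widehat\ell_i$;
- $|I|$ for the encoding length of the instance.

A *solution* is a connected subgraph $T$ of $G$ that contains $s$. It is a *cover* if $\ell_i(E(T))\ge\widehat\ell_i$ for all $i$. The *connected partial cover* problem asks for a cover of minimum weight. We assume that a cover exists, and denote the minimum by $\mathrm{OPT}$.

Replacing links by shortest paths, we may take $G$ to be complete, with $\omega(u,v)$ the shortest path distance. The set of vertices within distance $R$ of a vertex or set $Y$ is denoted $D(Y,R)$.

## 1.2 Some History of the Partial Cover Problem

Suppose that $G$ is a star centered at $s$, and that no edge contains $s$. Every other vertex can then be bought separately, at the weight of its link. For $r=1$ this is the partial set cover problem, for which Bar-Yehuda [5] gave a $\max\{2,\Delta_E\}$-approximation. His analysis measures a vertex by the length of its edges, truncated at the bound. It shows that Set Cover and Min Knapsack can be combined without multiplying their ratios. Here we ask whether connectivity and several bounds can be added as well, at the loss of an absolute constant.

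Without connectivity, several bounds have been studied extensively. Bera et al. [6] gave an $O(\log r)$-approximation for vertex cover with $r$ bounds, and Chekuri et al. [10] treated general set systems. For fixed $r$, the ratio for vertex cover was reduced to $2+\epsilon$ in the unweighted case [4], and then to 2 in the weighted case [13]. Bajpai, Chekuri and Kulkarni [3] obtained ratios independent of $r$ for geometric set cover and for facility location. These algorithms for fixed $r$ enumerate the heaviest part of an optimal solution, so the exponent of their running time depends on $r$.

## 1.3 A Special Case: The Covering Steiner Problem

In the *covering Steiner* problem we are given a weighted graph, groups $V_1,\dots,V_r\subseteq V$, and requirements $k_i\le|V_i|$. We seek a lightest tree that contains at least $k_i$ vertices of each $V_i$. After guessing a root, this is our problem with singleton edges and 0/1 lengths.

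Two extreme cases are well understood.

- With one group it is the $k$-MST problem. Blum, Ravi and Vempala [8] found a constant approximation, and the ratio was later reduced to $2+\epsilon$ [2] and to 2 [17].
- With all requirements equal to 1 it is the group Steiner tree problem. The Dreyfus–Wagner method [16] solves it exactly in time $3^r|V|^{O(1)}$. In polynomial time, a ratio of $\log^{2-\epsilon}r$ is impossible unless NP has quasi-polynomial Las Vegas algorithms [20].

For the general problem, Konjevod, Ravi and Srinivasan [21] and Gupta and Srinivasan [19] gave polylogarithmic ratios by means of tree embeddings. Treating the groups separately gives the ratio $2r$. We know of no earlier algorithm for general graphs whose ratio is independent of both $r$ and $|V|$, even with running time $|V|^{f(r)}$. We give one with running time $f(r)|V|^{O(1)}$.

Unless P = NP, three features of our result cannot be avoided.

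- The ratio must be linear in $\Delta_E$, already for a star with $r=1$ [14].
- The running time cannot be polynomial in $r$, already for a star with $\Delta_E=1$, since this case contains Set Cover [15].
- The ratio cannot be $1+\epsilon$ for every $\epsilon>0$, already for $r=\Delta_E=1$, since this case contains Steiner tree [11].

## 1.4 Overview

Section 2 reduces the problem to two relaxed tasks. Procedure **Gain** covers a fixed fraction of each of $r$ targets. Procedure **Keep** leaves uncovered at most twice each of $r$ allowances. The reduction is reminiscent of iterative compression [24], and it stores one solution per cell of a geometric grid, as is done for approximate Pareto sets [23].

Section 3 implements Keep by threshold rounding, in the manner of [7]. It also proves a rounding lemma for fractional solutions that lie close to a known tree. That lemma uses a standard multiplicative potential [25], and counts steps of large coverage separately, much as in [3].

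Section 4 implements Gain. Arora and Karakostas [2] guess a few vertices spread along an optimal tree. With $r$ bounds such a guess would cost $|V|^{f(r)}$ time. Dynamic programming over these vertices is not enough either, since it may count the same region many times. We show that at each location, either many disjoint regions nearby offer the same coverage, or the location belongs to a conflict graph of bounded degree. Averaging handles the first case. Color coding [1] and random separation [9] handle the second.

Section 5 puts the parts together.

# 2 Loose and Tight Solutions

This section uses only the following property. Any two solutions have a union, which is a solution satisfying
$$\omega(T\cup T')\le\omega(T)+\omega(T'),\qquad E(T\cup T')\supseteq E(T)\cup E(T').$$

Fix a budget $B>0$. We assume two procedures, with parameters $\alpha,\beta>0$ and $0<\varphi\le 1$. Each receives nonnegative length functions $\mu_1,\dots,\mu_r$ and $r$ nonnegative numbers, and either returns a solution or fails.

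- **Gain**$(\mu,t)$ returns a solution $T$ with $\omega(T)\le\alpha B$ and $\mu_i(E(T))\ge\varphi t_i$ for all $i$. It does not fail if some solution $T'$ of weight at most $B$ has $\mu_i(E(T'))\ge t_i$ for all $i$.
- **Keep**$(\mu,m)$ returns a solution $T$ with $\omega(T)\le\beta B$ and $\mu_i(E\setminus E(T))\le 2m_i$ for all $i$. It does not fail if some solution $T'$ of weight at most $B$ has $\mu_i(E\setminus E(T'))\le m_i$ for all $i$.

Let $k=\lceil 2/\varphi\rceil$. For the analysis, suppose that $T^*$ is a cover with $\omega(T^*)\le B$.

Procedure **Advance**$(T,b_1,\dots,b_r)$ repeats the following round $k$ times. Let $\mu_i$ equal $\ell_i$ outside $E(T)$ and 0 on $E(T)$. Let $t_i=\max\{0,b_i-\ell_i(E(T))\}$, which we call the *shortfall*. Replace $T$ by $T\cup\mathrm{Gain}(\mu,t)$. Advance fails if a call to Gain fails. Otherwise it adds weight at most $k\alpha B$.

**Lemma 1** *If $\ell_i(E(T)\cup E(T^*))\ge b_i$ for all $i$, then Advance does not fail, and it reduces every shortfall to at most one sixth of its initial value.*

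**Proof.** The hypothesis remains true as $T$ grows. In each round,
$$\mu_i(E(T^*))=\ell_i(E(T)\cup E(T^*))-\ell_i(E(T))\ge t_i,$$
so Gain succeeds. The round multiplies each shortfall by at most $1-\varphi$, and $(1-\varphi)^k\le e^{-2}<1/6$. □

The *deficit* of $T$ in coordinate $i$ is
$$d_i(T)=\max\{0,\ \widehat\ell_i-\ell_i(E(T))\}.$$
We say that $T$ is *loose in $i$* if
$$\ell_i(E(T)\setminus E(T^*))\ge d_i(T),$$
and *tight in $i$* otherwise. In particular, a solution that is tight in $i$ has $d_i(T)>0$. The algorithm cannot tell loose from tight, but it can profit from either.

**Lemma 2** *If $T$ is loose in every coordinate, then* Advance$(T,\widehat\ell_1+d_1(T),\dots,\widehat\ell_r+d_r(T))$ *returns a cover.*

**Proof.** For every $i$,
$$\begin{array}{rcll}
\ell_i(E(T)\cup E(T^*))&=&\ell_i(E(T^*))+\ell_i(E(T)\setminus E(T^*))&\\
&\ge&\widehat\ell_i+d_i(T)&[T^*\text{ is a cover, }T\text{ is loose}]
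\end{array}$$
so Lemma 1 applies. The initial shortfall is $2d_i(T)$, and the final one is at most $d_i(T)/3$. The covered length is therefore at least $\widehat\ell_i$. □

We also allow a formal symbol $\emptyset$ with $E(\emptyset)=\emptyset$. It has $d_i(\emptyset)=\widehat\ell_i>0$, so it is tight in every coordinate.

Procedure **Refine**$(W_1,\dots,W_r)$ receives $r$ solutions, any of which may be $\emptyset$. It calls Keep with $m_i=d_i(W_i)$, and with $\mu_i$ equal to $\ell_i$ on $E(W_i)$ and 0 elsewhere. It then applies Advance to the result, with the bounds $\widehat\ell_1,\dots,\widehat\ell_r$. Any output of Refine has weight at most $(\beta+k\alpha)B$, whatever the weights of the $W_i$.

**Lemma 3** *If $W_i$ is tight in $i$ for every $i$, then Refine returns a solution $T$ with $d_i(T)\le d_i(W_i)/2$ for every $i$.*

**Proof.** Tightness says that $\mu_i(E\setminus E(T^*))<m_i$, so Keep succeeds. Its output $T'$ satisfies
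$$\begin{array}{rcll}
\ell_i(E(T'))&\ge&\ell_i(E(W_i))-2d_i(W_i)&[\text{guarantee of Keep}]\\
&=&\widehat\ell_i-3d_i(W_i)&[d_i(W_i)>0].
\end{array}$$
Since $T^*$ is a cover, Lemma 1 applies, and the final deficit is at most $3d_i(W_i)/6$. □

Following these lemmas by guessing a tight coordinate at every step would take about $r^{r\log N}$ time. We avoid this by discarding almost all the solutions that we find.

The *class* of $T$ is the vector whose $i$-th entry is $\lfloor\log d_i(T)\rfloor$, or $-1$ if $d_i(T)=0$. There are at most $(\log 4N)^r$ classes. Algorithm **Exact**, in Figure 1, stores one arbitrary solution for each class that it meets.

```
Algorithm Exact(B)
  Pool = {∅}
  while some tuple (W_1,...,W_r) of members of Pool is untried
      T = Refine(W_1,...,W_r)
      if Refine did not fail and no member of Pool has the class of T
          add T to Pool

  for each T in Pool other than ∅
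      T' = Advance(T, ℓ̂_1 + d_1(T), ..., ℓ̂_r + d_r(T))
      if Advance did not fail and T' is a cover
          return T'
  return 'fail'
```

Figure 1: Algorithm **Exact**

**Theorem 2.1** *Algorithm Exact makes at most $(2k+1)(\log 4N)^{r^2}$ calls to Gain and Keep. Any output is a cover of weight at most $(\beta+2k\alpha)B$. If a cover of weight at most $B$ exists, the algorithm does not fail.*

**Proof.** The pool has at most $(\log 4N)^r$ members, and each tuple is tried once. This bounds the number of calls. An output is the result of Refine followed by Advance, which bounds its weight.

By Lemma 2, it remains to show that some member of the final pool is loose in every coordinate. Suppose not. For each $i$, among the members that are tight in $i$, let $W_i$ be one with the least $d_i$. It exists because $\emptyset$ is tight in $i$.

The tuple $(W_1,\dots,W_r)$ was tried. By Lemma 3 it produced a solution $T$ with $d_i(T)\le d_i(W_i)/2$ for all $i$. The pool has a member $W$ in the class of $T$. For each $i$, either $d_i(W)=0$ or $d_i(W)<2d_i(T)$. Hence
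$$d_i(W)<d_i(W_i)\qquad\text{for all }i.$$
By our supposition, $W$ is tight in some coordinate $i$. This contradicts the choice of $W_i$. □

# 3 The Fractional Forests

We return to connected subgraphs. Let $\partial S$ be the set of links with exactly one end in $S$. For a nonempty set $Y\subseteq V$, a *fractional forest from $Y$* is a pair of nonnegative vectors, $x$ on the links and $z$ on the vertices, such that
$$x(\partial S)\ge z(v)\qquad\text{whenever } v\in S\subseteq V\setminus Y.$$
It is *proper* if $z\le1$. Its *weight* is $\omega(x)=\sum_f\omega(f)x(f)$, and its *support* is $\{v:z(v)>0\}$. For a function $\nu$ on $V$ we write $\nu(z)=\sum_v\nu(v)z(v)$. The constraints are separated by minimum cuts, so linear programs over fractional forests can be solved in polynomial time.

We use three immediate facts.

1. Nonnegative combinations of fractional forests from $Y$ are fractional forests from $Y$, and from any superset of $Y$.
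2. A set of links, together with any set of vertices that these links connect to $Y$, gives a proper fractional forest from $Y$.
3. A proper fractional forest from $\{q\}$ becomes one from $\{q'\}$ if we add 1 to $x$ on the link $qq'$. Indeed, a set $S$ that avoids $q'$ either avoids $q$ or is crossed by this link.

We also need the guarantee of the Goemans–Williamson prize-collecting algorithm [18], in the form that preserves the penalties (see [12]).

**Lemma 4** ([18]) *Let $\pi:V\to\mathbb Q_{\ge0}$ vanish on $Y$, and contract $Y$ into a root. In polynomial time one can find a tree $T'$ containing the root such that, for every proper fractional forest $(x,z)$ from $Y$,*
$$\omega(T')+2\pi(V\setminus V(T'))\le 2\omega(x)+2\sum_{v}\pi(v)(1-z(v)).$$

**Lemma 5** *Keep can be implemented in polynomial time with $\beta=4\Delta_E$.*

**Proof.** Find a proper fractional forest $(x,z)$ from $\{s\}$ and a vector $y\in[0,1]^E$ such that
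$$\omega(x)\le B,\qquad y(e)\le\sum_{v\in e}z(v)\ \ (e\in E),\qquad\sum_e\mu_i(e)(1-y(e))\le m_i\ \ (i\le r).$$
Fail if there is none. A solution as in the specification of Keep makes this system feasible.

Let $Q=\{v\ne s:z(v)\ge1/(2\Delta_E)\}$. Apply Lemma 4 with $\pi=3\Delta_EB$ on $Q$ and $\pi=0$ elsewhere. For the fractional forest $(2\Delta_Ex,\min\{1,2\Delta_Ez\})$, the right side is at most $4\Delta_EB$. The tree found therefore contains $Q$ and has weight at most $4\Delta_EB$.

Every edge that it leaves uncovered has $y(e)<1/2$. The $\mu_i$-length of these edges is thus at most $2m_i$. □

The next lemma rounds a fractional forest whose support is close to a known solution.

**Lemma 6** *Let $\nu_1,\dots,\nu_r:V\to\mathbb Q_{\ge0}$, let $\gamma>0$, and let $0<R\le4C$. Let $T_0$ be a solution and $Y=V(T_0)$. Suppose we are given a proper fractional forest $(x,z)$ from $Y$, of weight at most $C$, supported in $D(Y,R)$, with $\nu_i(z)\ge\gamma$ for all $i$. Then in $O(r^2+C/R)$ polynomial-time steps we can find a solution $T$ with*
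$$\omega(T)\le\omega(T_0)+46C+4r^2R,\qquad\nu_i(V(T))\ge\gamma/2\ \text{ for all }i.$$

**Proof.** Scale so that $\gamma=1$, and set every $\nu_i$ to zero outside $D(Y,R)$. Start with $T=T_0$. Let $g_i=1-\nu_i(V(T))$, and call $i$ *active* if $g_i>1/2$. We enlarge $T$ until no index is active. Define
$$\Phi=\sum_{i\text{ active}}g_i^{\,r},\qquad
\mu(v)=\sum_{i\text{ active}}g_i^{\,r-1}\nu_i(v)\ \text{ for }v\notin V(T),$$
and let $\mu=0$ on $V(T)$. Since $z\le1$,
$$\mu(z)\ge\sum_{i\text{ active}}g_i^{\,r-1}\bigl(\nu_i(z)-\nu_i(V(T))\bigr)\ge\Phi.$$

*One step.* Apply Lemma 4 with $\pi=(2C/\mu(z))\,\mu$, so that $\pi(z)=2C$. Rearranging its inequality gives $2\pi(V(T'))\ge\omega(T')+2C$, that is,
$$\mu(V(T'))\ge\mu(z)\,\frac{\omega(T')+2C}{4C}.$$
Walk around $T'$ in the contracted graph, using each link twice. Divide the walk into intervals of length $R$, and assign each vertex to the interval of its first visit. The number of intervals is at most
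$$\frac{2\omega(T')}{R}+1\le\frac{2(\omega(T')+2C)}{R}.$$
Hence in some interval, the set $Q$ of assigned vertices with positive $\mu$ satisfies $\mu(Q)\ge R\Phi/(8C)$.

Add to $T$ the part of the walk between the first and last vertices of $Q$. Add also a link of weight at most $R$ from a vertex of $Q$ to $Y$. The result is connected, and its weight has grown by at most $2R$. If $a_i$ is the increase in $\nu_i(V(T))$, then
$$\sum_{i\text{ active}}g_i^{\,r-1}a_i\ge\frac{R\Phi}{8C}.\tag{1}$$

*The number of steps.* Call a step *large* if $a_i>g_i/r$ for some active $i$, and *small* otherwise. In a large step $a_i>1/(2r)$. So each index accounts for at most $r$ large steps, and there are at most $r^2$ in all.

For $0\le u\le1/r$ we have $(1-u)^r\le1-ru/2$. By (1), a small step therefore decreases $\Phi$ by at least
$$\frac r2\sum_{i\text{ active}}g_i^{\,r-1}a_i\ge\frac{rR}{16C}\,\Phi.$$
No step increases $\Phi$. Initially $\Phi\le r<2^r$, and $\Phi>2^{-r}$ as long as some index is active. Thus there are at most $1+32(\ln2)C/R\le1+23C/R$ small steps.

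The total added weight is at most $2R(r^2+1+23C/R)\le46C+4r^2R$. □

# 4 The Abundant and the Scarce Sites

In this section we are given functions $\nu_1,\dots,\nu_r:V\to\mathbb Q_{\ge0}$, and we write $\nu=(\nu_1,\dots,\nu_r)$. Inequalities between vectors are coordinatewise. Suppose that some solution $T^*$ of weight at most $B$ has $\nu(V(T^*))\ge1$. We look for a solution $T_0$ to which Lemma 6 applies. It need not pass anywhere near $T^*$.

Let $M=r^2$ and $\sigma=2B/M$. A *type* is a vector in $\{0,\frac1{4M},\frac2{4M},\dots,1\}^r$. The number of types is $K=(4M+1)^r$.

A vertex $q$ *offers* a type $\tau$ if there is a proper fractional forest $(x,z)$ from $\{q\}$, of weight at most $\sigma$, supported in $D(q,\sigma)$, with $\nu(z)\ge\tau$. This is tested by a linear program. For each type $\tau$, greedily choose a maximal set $A_\tau$ of vertices that offer $\tau$ and whose pairwise distances exceed $2\sigma$.

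A *site* is a pair $(q,\tau)$ with $q\in A_\tau$, and $q$ is its *position*. The site is *abundant* if
$$|A_\tau\cap D(q,12\sigma)|\ge M,$$
and *scarce* otherwise. The *conflict graph* has the scarce sites as its nodes. Two of them are adjacent if their positions are within distance $6\sigma$.

**Lemma 7** *Every degree in the conflict graph is less than $KM$.*

**Proof.** Fix a scarce site and a type $\tau$. If the site has a neighbor $(q,\tau)$, then all its neighbors of type $\tau$ have their positions in $A_\tau\cap D(q,12\sigma)$. Since $(q,\tau)$ is scarce, there are fewer than $M$ of them. Now sum over the $K$ types. □

Let $n_0=KM^2$. By [22], there is a family $\mathcal H$ of $n_0^{O(1)}\log(K|V|)$ colorings of the scarce sites with $n_0^2$ colors, such that every set of at most $n_0$ sites receives distinct colors under some member of $\mathcal H$. The family can be constructed in time polynomial in $n_0$ and $|V|$.

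A *plan* consists of a coloring $h\in\mathcal H$, a set $\Gamma$ of at most $M$ colors, and a sequence of *slots*. Slot $a$ has a type $\tau_a$ and a positive integer size $k_a$. It is either *plain*, with $k_a=1$, or *colored* with some $c_a\in\Gamma$. Different colored slots must have different colors, and we require
$$\sum_ak_a\le M,\qquad\sum_a\tau_a\ge\frac34.$$

Given a plan, consider the subgraph of the conflict graph induced by the sites whose colors lie in $\Gamma$. Its connected components are called *clusters*. A vertex $q$ *fills* a plain slot $a$ if $(q,\tau_a)$ is an abundant site. It fills a colored slot $a$ if it belongs to the set $Y$ of positions of a cluster such that:

- the cluster has at most $k_a$ sites, and the least of their colors is $c_a$;
- there is a proper fractional forest $(x,z)$ from $Y$, of weight at most $3k_a\sigma$, supported in $D(Y,3\sigma)$, with $\nu(z)\ge\tau_a$.

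A *realization* of the plan is a sequence of vertices that fill the slots in order, such that the path from $s$ through these vertices has weight at most $10B$. The conditions for filling different slots are independent of each other. So a shortest path computation in a layered graph finds a realization whenever there is one.

**Lemma 8** *If $T^*$ exists, then some plan has a realization.*

**Proof.** Walk around a spanning tree of $T^*$, starting at $s$. Divide the walk into $M$ intervals of length at most $\sigma$, and assign each vertex to the interval of its first visit. This partitions $V(T^*)$ into nonempty sets $P_1,\dots,P_m$ with $m\le M$. Let $p_j$ be the first vertex of $P_j$, so that $p_1=s$. There is a path from $p_j$ through $P_j$ of weight at most $\sigma$. The path $p_1,\dots,p_m$ has weight at most $2B$.

Obtain a type $\theta_j$ from $\nu(P_j)$ by truncating each entry at 1 and rounding down. After truncation, each coordinate still sums to at least 1 over $j$. Rounding loses at most $m/(4M)$. Hence $\sum_j\theta_j\ge3/4$.

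The vertex $p_j$ offers $\theta_j$. By maximality there is a site $u_j=(q_j,\theta_j)$ with $\omega(q_j,p_j)\le2\sigma$. Then $P_j\subseteq D(q_j,3\sigma)$.

Let $Z$ be the set of scarce sites among the $u_j$. By Lemma 7, $Z$ and its neighbors comprise at most $n_0$ sites. Choose $h\in\mathcal H$ that is injective on them, and let $\Gamma=h(Z)$. No neighbor of $Z$ outside $Z$ has a color in $\Gamma$. Therefore each component of the subgraph induced by $Z$ is a cluster, and these clusters have different least colors.

We now define the slots.

- For each $j$ with $u_j$ abundant, create a plain slot of type $\theta_j$. It is filled by $q_j$.
- For each component of $Z$, let $J$ be the set of indices $j$ whose sites $u_j$ lie in it. Create a slot of size $|J|$, colored with the least color of the component. Its type is $\sum_{j\in J}\theta_j$, truncated at 1 in each coordinate.

A slot of the second kind is filled by $q_{\min J}$. Indeed, the component has at most $|J|$ sites. The links $q_jp_j$ and the paths through $P_j$, for $j\in J$, have total weight at most $3|J|\sigma$. They connect the disjoint sets $P_j$ to the positions of the component, which gives the required fractional forest.

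The sizes of the slots sum to $m\le M$, and their types sum to at least $3/4$. Order the slots by the index of the vertex $q_j$ that fills them. A detour from $p_j$ to $q_j$ and back costs at most $4\sigma$. The resulting path thus has weight at most $2B+4\sigma M=10B$. □

**Lemma 9** *From any realization of any plan, one can construct in polynomial time a solution $T_0$ of weight at most $22B$, and a proper fractional forest $(x,z)$ from $V(T_0)$ that has weight at most $13B$, is supported in $D(V(T_0),13\sigma)$, and satisfies $\nu(z)\ge3/8$.*

**Proof.** Let $T_0$ consist of the path of the realization and, for each colored slot $a$, a tree spanning the positions of its cluster. Such a tree can be chosen with weight at most $6\sigma k_a$. So $\omega(T_0)\le10B+6\sigma M=22B$. We next take one fractional forest for each slot.

*Colored slots.* Take the fractional forest from the definition of filling. Different colored slots use different clusters, since their least colors differ. Positions in different clusters are more than $6\sigma$ apart, so the supports are disjoint. Together these slots contribute at most 1 to each entry of $z$.

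*Plain slots.* Suppose $q$ fills the plain slot $a$. Choose $M$ vertices of $A_{\tau_a}\cap D(q,12\sigma)$, and take the fractional forests by which they offer $\tau_a$. Their supports are disjoint, because these vertices are more than $2\sigma$ apart. By fact 3 of Section 3, each becomes a fractional forest from $\{q\}$ of weight at most $13\sigma$.

Take the average of these $M$ forests. It has weight at most $13\sigma$, is supported in $D(q,13\sigma)$, and satisfies $\nu(z)\ge\tau_a$ and $z\le1/M$. There are at most $M$ plain slots, so together they also contribute at most 1 to each entry of $z$.

The sum over all slots is a fractional forest from $V(T_0)$ with
$$z\le2,\qquad\omega(x)\le13\sigma M=26B,\qquad\nu(z)\ge\sum_a\tau_a\ge\frac34.$$
Divide it by 2. □

**Theorem 4.1** *Gain can be implemented with $\alpha=724$ and $\varphi=1/(6\Delta_E)$, in time $2^{O(r^3\log2r)}$ times a polynomial in the size of its input.*

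**Proof.** Ignore the indices with $t_i=0$, and return the root alone if none remain. For the others, measure each vertex by the length of its edges, as in [5]:
$$\nu_i(v)=\mu_i(E(v))/t_i.$$
A covered edge is counted at least once and at most $\Delta_E$ times. So every solution $T$ satisfies
$$\mu_i(E(T))\le t_i\,\nu_i(V(T))\le\Delta_E\,\mu_i(E(T)).\tag{2}$$

Enumerate all plans, and fail if none has a realization. By the left inequality of (2) and Lemma 8, we do not fail when the specification of Gain forbids it.

Given a realization, apply Lemma 9, and then Lemma 6 with $C=13B$, $R=13\sigma=26B/r^2$ and $\gamma=3/8$. We obtain a solution $T$ with
$$\omega(T)\le22B+598B+104B=724B,\qquad\nu_i(V(T))\ge\frac3{16}>\frac16.$$
The right inequality of (2) gives $\mu_i(E(T))\ge t_i/(6\Delta_E)$.

Both $K$ and $n_0$ are $2^{O(r\log2r)}$. A plan is specified by $h$ and by $O(M)$ further choices, each among $n_0^{O(1)}$ possibilities. There are therefore $2^{O(r^3\log2r)}\log(2|V|)$ plans. Each is processed in time polynomial in $K$ and the input size. □

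# 5 The $O(\Delta_E)$-approximation algorithm

Algorithm **ConnectedCover** is described in Figure 2. It runs Exact with the procedures of Lemma 5 and Theorem 4.1.

```
Algorithm ConnectedCover
  if the vertices at distance 0 from s form a cover
      return this cover
  for each positive link weight w and each j = 0,...,⌈log |V|⌉
      run Exact(2^j · w)
  return a spanning tree of the lightest cover found
```

Figure 2: Algorithm **ConnectedCover**

**Theorem 5.1** *Algorithm ConnectedCover is an $O(\Delta_E)$-approximation for the connected partial cover problem. The hidden constant is absolute.*

**Proof.** If $\mathrm{OPT}=0$, the first test succeeds. Otherwise let $w$ be the largest link weight in an optimal tree, so that $w\le\mathrm{OPT}\le|V|w$. One of the budgets tried satisfies $\mathrm{OPT}\le B<2\,\mathrm{OPT}$. For this budget Exact returns a cover $T$, and
$$\begin{array}{rcll}
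\omega(T)&\le&(\beta+2k\alpha)B&[\text{Theorem 2.1}]\\
&=&(4\Delta_E+24\Delta_E\cdot724)B&[\text{Lemma 5, Theorem 4.1, }k=12\Delta_E]\\
&<&35000\,\Delta_E\cdot\mathrm{OPT}&[B<2\,\mathrm{OPT}].
\end{array}$$
□

**Lemma 10** *Algorithm ConnectedCover runs in time $2^{O(r^3\log2r)}(\log4N)^{r^2}|I|^{O(1)}$. In particular, it runs in time $2^{O(r^3\log2r)}\,N\,|I|^{O(1)}$.*

**Proof.** Polynomially many budgets are tried. For each of them, Theorem 2.1 bounds the number of calls by $O(\Delta_E(\log4N)^{r^2})$. Every call receives restrictions of the functions $\ell_i$ and integers at most $2N$. Lemma 5 and Theorem 4.1 now give the first bound. The second follows from $(\ln u)^p\le p!\,u$, with $u=4N$ and $p=r^2$. □

In the covering Steiner problem $\Delta_E=1$ and $N\le|V|$, and we can try every root.

**Corollary 1** *The covering Steiner problem with $r$ possibly overlapping groups, in undirected graphs with nonnegative link weights, has a deterministic $O(1)$-approximation algorithm that runs in time $2^{O(r^3\log2r)}|I|^{O(1)}$.*

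A closed walk contains a tree that spans its vertices, and doubling a tree gives a closed walk. This yields the same result for tours.

**Corollary 2** *Within the same time bound, one can find an $O(1)$-approximation to the shortest closed walk that visits a prescribed number of vertices from each of $r$ groups.*

Two questions remain open here. Our constant is large, and we do not know how close it can be brought to the ratio 2 known for one group. Also, for lengths written in binary, Lemma 10 gives polynomial time for every fixed $r$, but not fixed-parameter time.

# References

[1] N. Alon, R. Yuster, and U. Zwick. Color-coding. *Journal of the ACM*, 42(4):844–856, 1995.

[2] S. Arora and G. Karakostas. A $2+\epsilon$ approximation algorithm for the $k$-MST problem. *Mathematical Programming*, 107:491–504, 2006.

[3] T. Bajpai, C. Chekuri, and P. Kulkarni. Covering a few submodular constraints and applications. In *APPROX*, 2025. arXiv:2507.09879.

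[4] S. Bandyapadhyay, A. Banik, and S. Bhore. On colorful vertex and edge cover problems. *Algorithmica*, 85(12):3816–3827, 2023.

[5] R. Bar-Yehuda. Using homogeneous weights for approximating the partial cover problem. *Journal of Algorithms*, 39(2):137–144, 2001.

[6] S. K. Bera, S. Gupta, A. Kumar, and S. Roy. Approximation algorithms for the partition vertex cover problem. *Theoretical Computer Science*, 555:2–8, 2014.

[7] D. Bienstock, M. X. Goemans, D. Simchi-Levi, and D. P. Williamson. A note on the prize collecting traveling salesman problem. *Mathematical Programming*, 59:413–420, 1993.

[8] A. Blum, R. Ravi, and S. Vempala. A constant-factor approximation algorithm for the $k$-MST problem. *Journal of Computer and System Sciences*, 58:101–108, 1999.

[9] L. Cai, S. M. Chan, and S. O. Chan. Random separation: A new method for solving fixed-cardinality optimization problems. In *IWPEC*, 2006.

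[10] C. Chekuri, T. Inamdar, K. Quanrud, K. Varadarajan, and Z. Zhang. Algorithms for covering multiple submodular constraints and applications. *Journal of Combinatorial Optimization*, 44:979–1010, 2022.

[11] M. Chlebík and J. Chlebíková. The Steiner tree problem on graphs: Inapproximability results. *Theoretical Computer Science*, 406:207–214, 2008.

[12] F. A. Chudak, T. Roughgarden, and D. P. Williamson. Approximate $k$-MSTs and $k$-Steiner trees via the primal-dual method and Lagrangean relaxation. *Mathematical Programming*, 100:411–421, 2004.

[13] R. Dabas, S. Khuller, and E. Rivkin. Weighted partition vertex and edge cover. arXiv:2508.13055, 2025.

[14] I. Dinur, V. Guruswami, S. Khot, and O. Regev. A new multilayered PCP and the hardness of hypergraph vertex cover. *SIAM Journal on Computing*, 34(5):1129–1146, 2005.

[15] I. Dinur and D. Steurer. Analytical approach to parallel repetition. In *STOC*, 2014.

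[16] S. E. Dreyfus and R. A. Wagner. The Steiner problem in graphs. *Networks*, 1:195–207, 1971.

[17] N. Garg. Saving an epsilon: A 2-approximation for the $k$-MST problem in graphs. In *STOC*, 2005.

[18] M. X. Goemans and D. P. Williamson. A general approximation technique for constrained forest problems. *SIAM Journal on Computing*, 24(2):296–317, 1995.

[19] A. Gupta and A. Srinivasan. An improved approximation ratio for the covering Steiner problem. *Theory of Computing*, 2:53–64, 2006.

[20] E. Halperin and R. Krauthgamer. Polylogarithmic inapproximability. In *STOC*, 2003.

[21] G. Konjevod, R. Ravi, and A. Srinivasan. Approximation algorithms for the covering Steiner problem. *Random Structures and Algorithms*, 20(3):465–482, 2002.

[22] M. Naor, L. J. Schulman, and A. Srinivasan. Splitters and near-optimal derandomization. In *FOCS*, 1995.

[23] C. H. Papadimitriou and M. Yannakakis. On the approximability of trade-offs and optimal access of web sources. In *FOCS*, 2000.

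[24] B. Reed, K. Smith, and A. Vetta. Finding odd cycle transversals. *Operations Research Letters*, 32(4):299–301, 2004.

[25] N. E. Young. Randomized rounding without solving the linear program. In *SODA*, 1995.
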